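# Mean estimation with missing data: Exact statistical limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $1+o(1)$, the minimax error for estimating the mean of $\mathsf N(\theta,\sigma^2I_d)$ under realizable $\epsilon$-contamination. Verchand, Pensia, Haque and Kuditipudi found this error up to constant factors, which leaves the exponent of the sample complexity undetermined. For fixed $\epsilon$ and fixed confidence, as $d\to\infty$ and $n/d\to\infty$, we show that the minimax error is
$$
(1+o(1))\;\sigma\log\Big(\frac1{1-\epsilon}\Big)\sqrt{\frac1{8\log(n/d)}+\frac1{8\log n}}\,.
$$
The general theorem also covers fixed dimension, vanishing failure probability, and $\epsilon$ tending to $0$ or $1$. The two terms come from a least favorable family that is the product of a sphere and a simplex. The matching estimator uses half of the sample to select a short list of directions, and the other half to test far into the tails along them. For fixed $\epsilon$, the same error is attainable without knowing $\epsilon$.

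## 1 Introduction

Whether a record goes missing often depends on the values it would have contained. If this dependence is unrestricted, even a population mean is unidentifiable. The realizable contamination model of [MVBWS24] limits the dependence through a parameter $\epsilon\in(0,1)$. In its all-or-nothing form, a draw $X\sim P$ is replaced by the symbol $\star$ with a probability that is an unknown function of $X$, bounded by $\epsilon$. Put
$$
L:=\log\frac1{1-\epsilon}.
$$
The set $\mathcal R(P,\epsilon)$ of possible laws of an observation then consists of the distributions $Q$ on $\mathbf R^d\cup\{\star\}$ with
$$
e^{-L}P(A)\le Q(A)\le P(A)\qquad\text{for all Borel }A\subseteq\mathbf R^d. \tag{1}
$$

We take $P_\theta=\mathsf N(\theta,\sigma^2I_d)$ with $\sigma$ known. Let $\delta\le1/2$ and $\ell:=\log(1/\delta)$. The minimax quantile $\mathcal M_n$ is the infimum of the $\ell_2$ errors that an estimator based on $n$ i.i.d. observations can guarantee with probability $1-\delta$, for every $\theta$ and every $Q\in\mathcal R(P_\theta,\epsilon)$. Verchand, Pensia, Haque and Kuditipudi [VPHK26, Theorem 3.1] proved that, when $n(1-\epsilon)\gtrsim d+\ell$,
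$$
\mathcal M_n\asymp\frac{\sigma L}{\sqrt{\log\big(1+\frac{\epsilon^2}{1-\epsilon}\cdot\frac n{d+\ell}\big)}}. \tag{2}
$$

For fixed $\epsilon$ and $\delta$, error $\sigma\rho$ therefore costs $d\,e^{\Theta(1/\rho^2)}$ samples. The constants hidden in (2) matter a great deal here, since halving the error raises the required value of $n/d$ to its fourth power. This paper replaces (2) by an asymptotic equality.

### 1.1 Contributions

**Exact minimax error.** Define
$$
\Lambda_1:=\log\frac{n\epsilon^2(1-\epsilon)}{d+\ell},\qquad \Lambda_0:=\log\frac{n\epsilon^2(1-\epsilon)}{\ell},\qquad D(x):=\sqrt{2x+2L}-\sqrt{2x},
$$
and $D_i:=D(\Lambda_i)$. Theorem 1 shows that, in the regime where contamination dominates the error,
$$
\mathcal M_n=(1+o(1))\,\rho_\star,\qquad\text{where}\quad\rho_\star:=\frac\sigma2\sqrt{D_1^2+\frac{d-1}{d+1}\,D_0^2}. \tag{3}
$$
The rate (2) is of order $\sigma D_1$. The second scale $D_0$ does not involve the dimension and does not appear in (2).

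**Sample complexity.** Fix $\epsilon$ and a small $\delta$, let $\rho\to0$, and write $\gamma=L^2/(8\rho^2)$. Corollary 2 gives the exponent of the sample complexity for every joint growth of $d$ and $\gamma$. The extreme cases are as follows.

| Dimension | Samples needed for error $\sigma\rho$ |
|---|---|
| $d$ fixed | $\exp\{(\tfrac{2d}{d+1}+o(1))\gamma\}$ |
| $1\ll\log d\ll\gamma$ | $d\exp\{(2+o(1))\gamma\}$ |
| $\log d\gg\gamma$ | $d\exp\{(1+o(1))\gamma\}$ |

As the dimension grows, the exponent first doubles and then returns to its univariate value.

**Adaptation.** Theorem 3 gives one estimator that attains (3) for every fixed $\epsilon$.

All of these results are information-theoretic. The estimators are not computationally efficient.

### 1.2 Further related work

**Missing data.** The closest work is [VPHK26]. Its upper bound builds on the univariate theory of Ma, Verchand, Gao and Samworth [MVGS26]. Those authors study adaptive confidence intervals on the line and obtain sharp constants in some cases, and we claim no novelty for $d=1$. Statistical query lower bounds and moment-based algorithms appear in [VPHK26] and in Diakonikolas, Kane and Pittas [DKP26]. Caramanis, Kalavasis and Kouridakis [CKK26] treat partially observed vectors. The multivariate error bounds in these papers hold up to constant factors.

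**Sharp constants in mean estimation.** Gupta, Hopkins and Price [GHP23] study the loss incurred when univariate estimators are combined through Jung's theorem. They show that it is unavoidable for adversarially corrupted data of bounded covariance. Our fixed-dimensional case follows the same geometry. Lee and Valiant [LV22] obtain the optimal constant for heavy-tailed data in very high dimension.

**Techniques.** Our lower bound combines clipped likelihood ratios, which go back to Huber [Hub65], with the hidden-direction Fano argument of [DGKPX26, VPHK26]. Building a list from one sample and pruning it with another is familiar from list-decodable learning [CSV17]. Our list construction borrows the greedy dichotomy of the sunflower lemma [ER60] and the energy increment of regularity lemmas [LS07].

#### Notation

We write $\|\cdot\|$ for the Euclidean norm, $x\vee y$ and $x\wedge y$ for the maximum and minimum, and $x_+=x\vee0$. The standard Gaussian density is $\phi$, or $\phi_d$ on $\mathbf R^d$, and the survival function is $\bar\Phi$. Asymptotic statements refer to an arbitrary sequence of tuples $(n,d,\epsilon,\delta)$. In all arguments we rescale so that $\sigma=1$.

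The number $D=D(x)$ is the positive root of $\sqrt{2x}\,D+D^2/2=L$. It decreases in $x$, and $D(cx)\le D(x)/\sqrt c$ for $c\le1$. We also use $\epsilon\le L\le\epsilon(1+L)$.

## 2 Background

### 2.1 Uniform convergence and enclosing balls

**Fact 1** ([LLS01]; see also [HS11]). *There is a universal constant $C$ with the following property. Let $\mathcal A$ have VC dimension at most $V\ge1$, and let $\nu,p,\delta\in(0,1/2]$. Let $\widehat Q$ be the empirical distribution of at least $C\{V\log(1/p)+\log(1/\delta)\}/(\nu^2p)$ i.i.d. draws from $Q$. Then, with probability at least $1-\delta$,*
$$
|\widehat Q(A)-Q(A)|\le\nu\,(Q(A)\vee p)\qquad\text{for all }A\in\mathcal A.
$$

**Fact 2** (Jung [Jun01]). *Let the smallest ball containing a compact set $S\subset\mathbf R^d$ have radius $R$. Its center is a convex combination of at most $d+1$ points of $S$ on its boundary, and $R^2\le\frac{d}{2(d+1)}\operatorname{diam}(S)^2$.*

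### 2.2 Gaussian estimates

The standard Mills ratio bounds give $y_+\le\phi(y)/\bar\Phi(y)\le y_++1$. Integrating them yields, for $a,x\ge0$,
$$
\log\frac{\bar\Phi(a)}{\bar\Phi(a+x)}\ge ax+\frac{x^2}2,\qquad\log\frac{\bar\Phi(0)}{\bar\Phi(-x)}\ge-x. \tag{4}
$$
If standard Gaussians $G,G'$ are jointly Gaussian with correlation $\varrho$, then [Pla54]
$$
\operatorname{Cov}(\mathbf 1\{G>y\},\mathbf 1\{G'>y\})=\int_0^\varrho\frac{e^{-y^2/(1+u)}}{2\pi\sqrt{1-u^2}}\,du. \tag{5}
$$
By Gaussian isoperimetry [Bor75], the $t$-neighborhood of a set of standard Gaussian measure at least $1/2$ has measure at least $1-e^{-t^2/2}$. For $v$ uniform on the unit sphere of $\mathbf R^k$ and a unit vector $e$, we have $\mathbb P(\langle e,v\rangle\ge t)\le e^{-kt^2/2}$ for $t\in[0,1)$ [Bal97].

### 2.3 Minimax lower bounds

Let $\mathrm{kl}$ denote the binary relative entropy. For any event $F$, the data processing inequality gives
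$$
\mathrm{KL}(\mathbb P,\mathbb P')\ge\mathrm{kl}\big(\mathbb P(F),\mathbb P'(F)\big)\ge\mathbb P(F)\log\frac1{\mathbb P'(F)}-\log2. \tag{6}
$$

## 3 Information-theoretic limits of mean estimation

### 3.1 Warm-up: A simplex and a sphere

We first explain (3) informally. Take two means at distance $\omega$, and a halfspace to which they assign probabilities $\bar\Phi(T)$ and $\bar\Phi(T+\omega)$. By (1) and (4), both can explain the same $Q$ only if $T\omega+\omega^2/2\le L$. The sample lets us check this up to $T\approx\sqrt{2\Lambda_0}$ in one given direction, but only up to $T\approx\sqrt{2\Lambda_1}$ in all directions at once. This produces the two distances $D_0\le D_1$.

The vertices of a regular simplex with edge $s\le D_0$ can be made indistinguishable. When there are many vertices, this forces squared error about $s^2/2$.

A uniform point on a high-dimensional sphere of radius $r$ can be hidden when $2r\le D_1$. The larger scale applies because locating such a point requires order $d$ bits.

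Now place the simplex and the sphere in orthogonal subspaces. They share the likelihood ratio budget $L$, and the constraints become
$$
s\le D_0,\qquad s^2+4r^2\le D_1^2.
$$
The largest possible value of the squared error $s^2/2+r^2$ is $(D_0^2+D_1^2)/4$.

The main work is to show that no configuration is worse. We attach each plausible mean to an *anchor*, a point surrounded by many nearly orthogonal plausible means that are at least as far away. Anchors can be drawn from a short list (Lemma 4), so fresh data can compare them at the finer scale $D_0$. Moreover, two anchors at distance $s$, with radii $r$ and $r'$, must essentially satisfy $s^2+(r+r')^2\le D_1^2$ (Lemma 7). A bound on the diameter alone would give only $s^2+r^2+r'^2\le D_1^2$.

### 3.2 Main result

**Theorem 1.** *Suppose that $\delta\le1/2$ and*
$$
\Lambda_1/\log(2+L)\to\infty. \tag{7}
$$
*Then $\mathcal M_n\le(1+o(1))\rho_\star$. If in addition $d\to\infty$ or $\delta\le1/(d+2)$, then*
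$$
\mathcal M_n=(1+o(1))\,\frac\sigma2\sqrt{D_1^2+\frac{d-1}{d+1}\,D_0^2}.
$$

The upper bound is proved in Appendix A and the lower bound in Appendix B. When $L=o(\Lambda_1)$, the formula simplifies to
$$
\rho_\star=(1+o(1))\,\sigma L\sqrt{\frac1{8\Lambda_1}+\frac{d-1}{d+1}\cdot\frac1{8\Lambda_0}}. \tag{8}
$$

To interpret (7), let $\alpha=\sqrt{(d+\ell)/(n(1-\epsilon))}$ be the parametric rate, so that $\Lambda_1=2\log(\epsilon/\alpha)$. For $\epsilon$ bounded away from one, (7) says exactly that $\epsilon/\alpha\to\infty$. If $\epsilon\to1$ and $\mathcal M_n/\sigma$ stays bounded, then (2) forces $\Lambda_1\gtrsim L^2$. So, within the range of (2), condition (7) holds whenever $\mathcal M_n/\sigma$ is bounded and of larger order than $\alpha$.

**Corollary 2.** *Fix $\epsilon$ and $\delta\le1/2$, let $\rho\to0$, and put $\gamma=L^2/(8\rho^2)$. Let $n_\star$ be the least $n$ with $\mathcal M_n\le\sigma\rho$. If $d\to\infty$, then*
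$$
\log\frac{n_\star}d=(1+o(1))\Big(\gamma+\sqrt{\gamma^2+\tfrac14\log^2d}-\tfrac12\log d\Big).
$$
*If $d$ is fixed and $\delta\le1/(d+2)$, then $\log n_\star=(\frac{2d}{d+1}+o(1))\gamma$.*

*Proof.* The quantity $\mathcal M_n$ is nonincreasing in $n$, so the second claim is immediate from (8). For the first, take $n=\lceil de^x\rceil$ with $x\to\infty$. Then (8) gives
$$
\frac{\mathcal M_n^2}{\sigma^2\rho^2}=(1+o(1))\Big(\frac\gamma x+\frac\gamma{x+\log d}\Big).
$$
The stated expression is the value $x_\star\ge\gamma$ at which the sum equals one. Both summands decrease in $x$, and the first is at least half of the sum. Hence, for fixed $t\in(0,1)$, the sum is bounded away from one at $(1\pm t)x_\star$, on opposite sides. ∎

For comparison, consider the variational principle of [VPHK26, Section 3.1], applied to directional estimates with error $D_1/2$. It guarantees error $D_1$, and Jung's theorem improves this to $D_1/\sqrt2$. When $\log d\gg\gamma$, these guarantees require $d\,e^{(4+o(1))\gamma}$ and $d\,e^{(2+o(1))\gamma}$ samples. The optimum is $d\,e^{(1+o(1))\gamma}$.

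### 3.3 Unknown contamination

**Theorem 3.** *Consider any sequence $(n,d,\delta)$ with $\delta\le1/2$ and $n/(d+\ell)\to\infty$. There are estimators $\widehat\theta$, not depending on $\epsilon$, such that for every fixed $\epsilon\in(0,1)$,*
$$
\|\widehat\theta-\theta\|\le(1+o(1))\rho_\star\qquad\text{with probability at least }1-\delta,
$$
*uniformly over $\theta\in\mathbf R^d$ and $Q\in\mathcal R(P_\theta,\epsilon)$.*

The proof is in Appendix A.5. It exploits the fact that the upper bound in (1) does not involve $\epsilon$.

## 4 Discussion

The exact minimax error depends on the dimension and the confidence separately, although its order depends only on $d+\log(1/\delta)$.

Several questions remain. We have not quantified the $o(1)$ term. Theorem 1 does not cover the transition $\epsilon\asymp\alpha$, where the bulk of the distribution is as informative as its tails. In fixed dimension with $\delta>1/(d+2)$, it gives only an upper bound. It would also be interesting to know whether covariance estimation obeys a similar two-scale formula.

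## A Proofs of upper bounds

Fix $\eta\in(0,1/10)$. All claims hold sufficiently far along the sequence. The $o(\cdot)$ terms may depend on $\eta$, but they are uniform over the true mean $\theta_\star$, the law $Q$, and the sample. For $i\in\{0,1\}$, set
$$
T_i=(1-\eta)\sqrt{2\Lambda_i},\qquad W_i=D\big((1-\eta)^2\Lambda_i\big),\qquad p_i=e^{-L-(1-\eta)\Lambda_i},\qquad\nu=\epsilon/\Lambda_1,
$$
$$
K=\Lambda_1+L,\qquad\kappa=K^{-4},\qquad M=\lceil e^{K^2}\rceil,\qquad\zeta=W_1/K,\qquad m=\lceil1/\eta\rceil.
$$
By (7), $K\to\infty$ and $K=e^{o(\Lambda_1)}$. Also $W_0\le W_1$, $W_i\le D_i/(1-\eta)$, and $\nu,\zeta=o(L)$. Since $T_iW_i+W_i^2/2=L$, for $\omega\ge0$ we have
$$
T_i\omega+\omega^2/2\le(1+o(1))L\quad\Longrightarrow\quad\omega\le(1+o(1))W_i. \tag{9}
$$
Finally, the bound $\bar\Phi(y)\ge\phi(y)/(1+y)$ for $y\ge0$ shows that
$$
e^{-L}\bar\Phi(a)\bar\Phi(b)/p_i\to\infty\quad\text{uniformly over }a,b\ge0\text{ with }a^2+b^2=T_i^2. \tag{10}
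$$

### A.1 A short list of anchors

Let $S\subset\mathbf R^d$ be nonempty and compact, with diameter at most $2W_1$. We say that $u\in\mathbf R^d$ *anchors* $\theta\in S$ if $r:=\|\theta-u\|\le2W_1$ and one of the following holds:

- $r\le\zeta$.
- There are $\theta_1,\dots,\theta_M\in S$, called *witnesses*, with $\|\theta_j-u\|\ge r$, whose directions $e_j=(\theta_j-u)/\|\theta_j-u\|$ satisfy $|\langle e_j,e_k\rangle|\le\kappa$ for $j\ne k$.

**Lemma 4.** *From $S$ one can construct a set $E$ of at most $\exp\{O_\eta(K^{12})\}$ unit vectors with the following property. Any $\theta^{(1)},\dots,\theta^{(m)}\in S$ have anchors $u_1,\dots,u_m$ such that, whenever $u_k\ne u_l$, the vector $e=(u_k-u_l)/\|u_k-u_l\|$ lies in $E$ and*
$$
|\langle e,\theta^{(k)}-u_k\rangle|\le\eta W_1.
$$

*Proof.* **Step 1: Reaching an anchor.** Given $u$, select points of $S\setminus\{u\}$ one at a time. Each is as far from $u$ as possible, subject to its direction $e_j$ satisfying $|\langle e_j,e_k\rangle|\le\kappa$ for all $k<j$. Stop after $M$ points, or when no point is eligible. Call the points $u\pm\kappa\zeta e_j$ the *children* of $u$. There are at most $2M$ of them.

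Suppose $\theta\in S$ is within $2W_1$ of $u$ but is not anchored by it. Then $\|\theta-u\|>\zeta$. Moreover, $|\langle e_j,\theta-u\rangle|>\kappa\|\theta-u\|$ for some $j$. Otherwise $\theta$ would have been eligible throughout, and the selection would have produced $M$ witnesses. Moving to the appropriate child therefore lowers the squared distance to $\theta$ by more than $\kappa^2\zeta^2=W_1^2K^{-10}$.

For finite $U$, let $\mathrm{desc}(U)$ consist of $U$ and its first $\lceil4K^{10}\rceil$ generations of descendants. If $u\in U$ is within $2W_1$ of $\theta$, then $\mathrm{desc}(U)$ contains an anchor of $\theta$ that is at least as close as $u$. Also, $\log|\mathrm{desc}(U)|\le\log|U|+O(K^{12})$.

**Step 2: Making the residuals nearly orthogonal.** Start from any one point $\theta_\circ\in S$, and define $U_0=\mathrm{desc}(\{\theta_\circ\})$ and
$$
E_t=\Big\{\frac{u-u'}{\|u-u'\|}:u\ne u'\in U_t\Big\},\qquad U_{t+1}=\mathrm{desc}\big(U_t\cup(U_t+\eta W_1E_t)\big).
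$$
The sets $E_t$ are symmetric and increasing, and $\log|U_{t+1}|\le3\log|U_t|+O(K^{12})$. Take $E=E_J$ with $J=m\lceil4/\eta^2\rceil$. This set has the claimed size.

For each $\theta\in S$, choose anchors $u^t(\theta)\in U_t$ recursively, starting from any anchor in $U_0$. Call $t$ *bad* for $\theta$ if $\langle e,\theta-u^t(\theta)\rangle>\eta W_1$ for some $e\in E_t$. In that case, moving to $u^t(\theta)+\eta W_1e$ lowers the squared distance by more than $\eta^2W_1^2$, and Step 1 supplies an anchor $u^{t+1}(\theta)$ that is at least as close. Otherwise set $u^{t+1}(\theta)=u^t(\theta)$.

Each $\theta$ has at most $4/\eta^2$ bad indices. Given $m$ points, some $t\in\{0,\dots,J\}$ is therefore bad for none of them. Take $u_k=u^t(\theta^{(k)})$. ∎

### A.2 The estimator

Split the sample into halves with empirical distributions $\widehat Q_1$ and $\widehat Q_0$. For a class $\mathcal A_i$ of subsets of $\mathbf R^d$, define the closed set
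$$
S_i=\big\{\theta:\ e^{-L-2\nu}P_\theta(A)\le\widehat Q_i(A)\vee p_i\le e^{2\nu}(P_\theta(A)\vee p_i)\ \text{ for all }A\in\mathcal A_i\big\}. \tag{11}
$$
The estimator has three steps.

1. Form $S_1$, where $\mathcal A_1$ consists of the intersections of at most two open halfspaces.
2. Apply Lemma 4 to $S_1$. Form $S_0$, where $\mathcal A_0$ consists of the sets $\{x:\langle e,x\rangle>t\}$ with $e\in E$ and $t\in\mathbf R$.
3. Return the center of the smallest ball containing $S_0\cap S_1$.

Ties are broken lexicographically. If a step is undefined, return $0$.

The class $\mathcal A_1$ has VC dimension $O(d)$. Given the first half, $\mathcal A_0$ is fixed and cuts at most $|E|(V+1)$ subsets out of any $V$ points. Its VC dimension is therefore $O_\eta(K^{12})$.

Apply Fact 1 to each half, with parameters $\nu$, $p_i$ and $\delta/2$. Since
$$
n=(d+\ell)\epsilon^{-2}e^{L+\Lambda_1}=\ell\epsilon^{-2}e^{L+\Lambda_0},
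$$
the required sample sizes are
$$
O\big(nK\Lambda_1^2e^{-\eta\Lambda_1}\big)\qquad\text{and}\qquad O_\eta\big(nK^{12}(L+\Lambda_0)\Lambda_1^2e^{-\eta\Lambda_0}\big).
$$
Both are $o(n)$. So with probability at least $1-\delta$, the ratio of $\widehat Q_i(A)\vee p_i$ to $Q(A)\vee p_i$ lies in $[e^{-2\nu},e^{2\nu}]$ for both $i$ and all $A\in\mathcal A_i$. We work on this event from now on. Then $\theta_\star\in S_i$ by (1), and
$$
e^{-L-4\nu}P_\theta(A)\le Q(A)\vee p_i\le e^{4\nu}(P_\theta(A)\vee p_i)\qquad(\theta\in S_i,\ A\in\mathcal A_i). \tag{12}
$$

**Lemma 5.** *The diameter of $S_1$ is at most $(1+o(1))W_1$. If $\theta,\theta'\in S_0$ and $e\in E$, then $\langle e,\theta-\theta'\rangle\le(1+o(1))W_0$.*

*Proof.* Let $\theta,\theta'\in S_i$, and let $e$ be a unit vector, taken from $E$ if $i=0$. Suppose $\omega=\langle e,\theta-\theta'\rangle\ge0$. Apply (12) to both points with $A=\{x:\langle e,x-\theta\rangle>T_i\}$. This gives
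$$
e^{-L-8\nu}\bar\Phi(T_i)\le\bar\Phi(T_i+\omega)\vee p_i.
$$
By (10), the left side exceeds $p_i$. Hence (4) gives $T_i\omega+\omega^2/2\le L+8\nu$, and (9) applies. ∎

The diameter bound uses only the first half of the sample. It shows that Step 2 of the estimator is defined.

### A.3 A constraint on pairs of anchors

The next lemma says that the missingness mechanism cannot bias many nearly orthogonal directions at once.

**Lemma 6.** *Let $Q\in\mathcal R(P_0,\epsilon)$, and let $H$ be a halfspace with normal $e$. Let $f_1,\dots,f_N$ be unit vectors orthogonal to $e$, with $N\ge M/2$ and $|\langle f_j,f_k\rangle|\le10\kappa$ for $j\ne k$. Uniformly over these choices and over $|c|\le5\sqrt K$,*
$$
\Big|\frac1N\sum_{j=1}^NQ\big(H\cap\{\langle f_j,x\rangle>c\}\big)-Q(H)\bar\Phi(c)\Big|\le o(\epsilon)\,Q(H)\bar\Phi(c)+\epsilon e^{-2K}.
$$

*Proof.* Put $F_y(x)=N^{-1}\sum_j\mathbf 1\{\langle f_j,x\rangle>y\}$, which has mean $\bar\Phi(y)$ under $P_0$. For $|y|\le6\sqrt K$ and $|u|\le10\kappa$, the integrand in (5) is at most $2\phi(y)^2$. Therefore
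$$
\frac{\operatorname{Var}_{P_0}F_y}{\bar\Phi(y)^2}\le\frac1{N\bar\Phi(y)}+20\kappa(1+|y|)^2=o(1).
$$
The Mills ratio bounds give $\bar\Phi(c\pm1/K)=(1+o(1))\bar\Phi(c)$. By Chebyshev's inequality, there is a set $B$ with $P_0(B)\ge1/2$ on which both functions $F_{c\pm1/K}$ equal $(1+o(1))\bar\Phi(c)$.

Let $\|h\|\le3\sqrt K$, and suppose that $k$ indices satisfy $|\langle f_j,h\rangle|>1/K$. Sum these vectors with suitable signs and apply the Cauchy–Schwarz inequality. This gives $k^2/K^2\le9K(k+10\kappa k^2)$, so $k\le10K^3$. Hence
$$
F_{c+1/K}(x)-10K^3/N\le F_c(x+h)\le F_{c-1/K}(x)+10K^3/N.
$$
Since $K^3/N=o(\bar\Phi(c))$, we have $F_c=(1+o(1))\bar\Phi(c)$ throughout the $2\sqrt K$-neighborhood of $B$. By isoperimetry, the rest of $\mathbf R^d$ has measure at most $e^{-2K}$ under $P_0$, and hence under $Q$.

Let $w=dQ/dP_0\in[1-\epsilon,1]$ on $\mathbf R^d$, so that $0\le w-(1-\epsilon)\le\epsilon w$. Under $P_0$, the function $F_c$ is independent of $H$, so $\int_H(F_c-\bar\Phi(c))\,dP_0=0$. Thus
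$$
\Big|\int_H(F_c-\bar\Phi(c))\,dQ\Big|=\Big|\int_H(F_c-\bar\Phi(c))\big(w-(1-\epsilon)\big)\,dP_0\Big|\le\epsilon\int_H|F_c-\bar\Phi(c)|\,dQ.
$$
Splitting the last integral over the neighborhood and its complement proves the claim. ∎

**Lemma 7.** *If $u$ anchors $\theta\in S_1$ and $u'$ anchors $\theta'\in S_1$, then*
$$
\|u-u'\|^2+\big(\|\theta-u\|+\|\theta'-u'\|\big)^2\le(1+o(1))W_1^2.
$$
*The two pairs are allowed to coincide.*

*Proof.* Translate so that $\theta_\star=0$. Write $r=\|\theta-u\|$, $r'=\|\theta'-u'\|$, and $u-u'=se$ with $s\ge0$ and $\|e\|=1$. Fix $a,b\ge0$ with $a^2+b^2=T_1^2$, and set
$$
H=\{x:\langle e,x-u\rangle>a-\zeta\},\qquad c=b+r-\zeta,\qquad\beta=e^{-L}\bar\Phi(a)\bar\Phi(b).
$$
Since $T_1,W_1\le\sqrt{2K}$, we have $|c|\le5\sqrt K$. By (10), $\beta/p_1\to\infty$. As $p_1\ge e^{-K}$, it follows that $e^{-2K}=o(\beta)$. We will show that
$$
e^{-o(\epsilon)}\beta\le Q(H)\bar\Phi(c)\le e^{o(\epsilon)}\,\bar\Phi(a+s-2\zeta)\,\bar\Phi(b+r+r'-2\zeta). \tag{13}
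$$

**Preparing the witnesses.** Suppose $r>\zeta$, and let $\theta_j$ and $e_j$ be the witnesses and their directions. Let $\Pi$ be the projection onto $\operatorname{span}(e,u)$. The Gram matrix of the $e_j$ has operator norm at most $1+M\kappa\le2M\kappa$, so $\sum_j\|\Pi e_j\|^2\le4M\kappa$.

Keep the indices with $\|\Pi e_j\|^2\le8\kappa$. There are at least $M/2$ of them. For these, let $f_j$ be the unit vector along $e_j-\Pi e_j$. Since $r\le\|\theta_j-u\|\le4W_1$ and $f_j\perp u$,
$$
|\langle f_j,f_k\rangle|\le10\kappa\ \ (j\ne k),\qquad|\langle e,\theta_j-u\rangle|\le4W_1\sqrt{8\kappa}\le\zeta,\qquad\langle f_j,\theta_j\rangle\ge(1-8\kappa)r\ge r-\zeta. \tag{14}
$$
If $r'>\zeta$, construct $\theta'_j$ and $f'_j$ from $u'$ in the same way.

**The first inequality in (13).** If $r\le\zeta$, then $P_\theta(H)\ge\bar\Phi(a)$ and $c\le b$. The inequality then follows from (12).

Otherwise, put $A_j=H\cap\{\langle f_j,x\rangle>c\}$. Because $f_j\perp e$, (14) gives $P_{\theta_j}(A_j)\ge\bar\Phi(a)\bar\Phi(b)$. By (12), $Q(A_j)\ge e^{-4\nu}\beta$ for every retained $j$. Average over $j$ and apply Lemma 6.

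**The second inequality in (13).** We now know that $Q(H)\bar\Phi(c)/p_1\to\infty$. If $r'\le\zeta$, then (12) gives
$$
Q(H)\le e^{4\nu}P_{\theta'}(H)\le e^{4\nu}\bar\Phi(a+s-2\zeta).
$$
Together with $\bar\Phi(c)\le\bar\Phi(c+r'-\zeta)$, this is the desired bound.

Otherwise, put $A'_j=H\cap\{\langle-f'_j,x\rangle>c\}$. By Lemma 6, some $j$ satisfies $Q(A'_j)\ge e^{-o(\epsilon)}Q(H)\bar\Phi(c)$, which exceeds $e^{4\nu}p_1$. For this $j$, (12) and (14) give
$$
Q(A'_j)\le e^{4\nu}P_{\theta'_j}(A'_j)\le e^{4\nu}\bar\Phi(a+s-2\zeta)\,\bar\Phi(c+r'-\zeta).
$$
This proves (13).

**Choosing $a$ and $b$.** Let $\omega$ be the norm of the vector $\big((s-2\zeta)_+,(r+r'-2\zeta)_+\big)$. Since $\zeta=o(W_1)$, it suffices to show that $\omega\le(1+o(1))W_1$. Assume $\omega>0$, and take $(a,b)$ proportional to this vector.

Take logarithms in (13) and apply (4) to each coordinate. If a coordinate has a negative increment, then its base point is $0$, and the second part of (4) applies. We obtain
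$$
T_1\omega+\omega^2/2\le L+o(\epsilon)+2\zeta=(1+o(1))L.
$$
Now (9) finishes the proof. ∎

### A.4 Proof of Theorem 1 upper bound

Let $R$ be the radius of the smallest ball containing $S_0\cap S_1$. This set contains $\theta_\star$, so the error is at most $R$. By passing to subsequences, we may assume that $d$ is constant or that $d\to\infty$.

**Constant $d$.** Here $\Lambda_0-\Lambda_1=O(1)$, so $D_0/D_1\to1$. Fact 2 and Lemma 5 give
$$
R^2\le(1+o(1))\frac d{2(d+1)}W_1^2\le(1+O(\eta))\rho_\star^2.
$$

**Growing $d$.** By Fact 2, some distribution on $S_0\cap S_1$ has total variance $R^2$. The empirical variance of $m$ independent draws from it has expectation $(1-1/m)R^2$. So there are $\theta^{(1)},\dots,\theta^{(m)}\in S_0\cap S_1$ with empirical variance $\mathsf V\ge(1-\eta)R^2$.

Take their anchors $u_k$ from Lemma 4, and write
$$
r_k=\|\theta^{(k)}-u_k\|,\qquad s_{kl}=\|u_k-u_l\|,\qquad t_{kl}=r_k+r_l.
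$$
Lemmas 4 and 5 give the first bound below, and Lemma 7 gives the second. For all $k,l$,
$$
s_{kl}\le W_0+3\eta W_1,\qquad s_{kl}^2+t_{kl}^2\le(1+o(1))W_1^2.
$$
Put $g=\sqrt{W_1^2-W_0^2}$. Use the first bound when $t_{kl}\le g$, and the second when $t_{kl}>g$. In both cases,
$$
s_{kl}^2+t_{kl}^2\le W_0^2+g\,t_{kl}+O(\eta W_1^2). \tag{15}
$$

Let $\mathbb E$ denote the average over independent uniform indices $k,l$, and put $\bar r=\mathbb Er_k$. Then
$$
\mathsf V\le\mathbb E\|\theta^{(k)}-\mathbb Eu_l\|^2=\tfrac12\mathbb Es_{kl}^2+\mathbb Er_k^2+2\,\mathbb E\langle\theta^{(k)}-u_k,u_k-u_l\rangle.
$$
The last term is $O(\eta W_1^2)$ by Lemma 4. Since $\mathbb Er_k^2=\frac12\mathbb Et_{kl}^2-\bar r^2$, we get
$$
\mathsf V\le\tfrac12\mathbb E(s_{kl}^2+t_{kl}^2)-\bar r^2+O(\eta W_1^2). \tag{16}
$$
Substitute (15) and use $g\bar r-\bar r^2\le g^2/4$. This yields
$$
(1-\eta)R^2\le\frac{W_0^2}2+\frac{g^2}4+O(\eta W_1^2)=\frac{W_0^2+W_1^2}4+O(\eta W_1^2).
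$$
Thus $R\le(1+O(\eta))\rho_\star$ in both cases. Since $\eta$ was arbitrary, the upper bound follows. ∎

### A.5 Adaptation: Proof of Theorem 3

Fix $L>0$ and a finite set $\mathcal W\subset(0,1]$ containing $1$. We construct one estimator with error at most $(1+O(\eta))\rho_\star$ at each of the levels $\log\frac1{1-\epsilon}=wL$, $w\in\mathcal W$. The implied constant may depend on $\mathcal W$.

This suffices. The models are nested in $\epsilon$, and by (8), $\rho_\star$ is asymptotically proportional to the level. A diagonal argument over wider and finer grids, with $\eta$ chosen small for each grid, then proves the theorem.

**Construction.** Compute all parameters from the largest level $L$. Define $S_i^w$ by replacing $e^{-L-2\nu}$ with $e^{-wL-2\nu}$ in (11). Then $S_i^w\subseteq S_i$. On the event of Appendix A.2, we have $\theta_\star\in S_i^w$ for the true $w$.

For a pair $(\theta,w)$ with $\theta\in S_1^w$, define anchors using witnesses from $S_1^w$. In the proof of Lemma 4, give each point the children arising from every set $S_1^w$. This multiplies their number by at most $|\mathcal W|$. The lemma then holds for any $m$ such pairs, with a single set $E$.

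Return a minimizer $\widehat\theta$ of
$$
z\mapsto\max\big\{\|z-\theta\|/w:\ w\in\mathcal W,\ \theta\in S_0^w\cap S_1^w\big\},
$$
and call the minimum $R$. At level $wL$, the error is at most $wR$.

By optimality, $\widehat\theta$ lies in the convex hull of the points attaining the maximum. So there is a distribution on at most $d+1$ pairs $(\theta,w)$ under which the total variance of $\theta$ equals $R^2\,\mathbb Ew^2$.

**Pairwise bounds.** The proofs of Lemmas 5 and 7 use the left inequality of (12) only for $\theta$ and its witnesses. The right inequality is the same at every level. For pairs $(\theta,w)$ and $(\theta',w')$, these proofs therefore give $T_i\omega\le wL+o(1)$.

Since $L$ is fixed, $W_i=(1+o(1))L/T_i$. We may also exchange the two pairs. Hence both lemmas hold for these pairs with $(w\wedge w')W_i$ in place of $W_i$.

**Constant $d$.** Let $\lambda_k$ be the probabilities of the at most $d+1$ pairs. By Lemma 5 and the Cauchy–Schwarz inequality,
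$$
R^2\,\mathbb Ew^2\le(1+o(1))\frac{W_1^2}2\sum_{k\ne l}\lambda_kw_k\lambda_lw_l\le(1+o(1))\frac{W_1^2}2\cdot\frac d{d+1}\,(\mathbb Ew)^2.
$$

**Growing $d$.** Sampling as in Appendix A.4 gives $m$ pairs with $\mathsf V\ge(1-\eta)R^2\,\mathbb Ew_k^2$. Inequality (15) holds with $W_0$ and $g$ multiplied by $w_k\wedge w_l$, so
$$
s_{kl}^2+t_{kl}^2\le w_k^2W_0^2+g\,(w_lr_k+w_kr_l)+O(\eta W_1^2).
$$
By (16),
$$
\mathsf V\le\frac{W_0^2}2\,\mathbb Ew_k^2+g\,\bar r\,\mathbb Ew_k-\bar r^2+O(\eta W_1^2)\le\frac{W_0^2+W_1^2}4\,\mathbb Ew_k^2+O(\eta W_1^2).
$$

In both cases, $R$ obeys the bound of Appendix A.4 at level $L$. Multiplying by $w$ gives the required bound at level $wL$. ∎

## B Proofs of lower bounds

### B.1 Lower bound construction

Fix $\eta\in(0,1/10)$. By passing to subsequences, we may assume that one of three cases holds. In each of them, put $s=(1-\eta)D_0$.

1. $d\to\infty$ and $\ell\le d$. Take $m=\lceil20/\eta\rceil$, and define $r\ge0$ by $s^2+4r^2=(1-\eta)^2D_1^2$.
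2. $d\to\infty$ and $\ell>d$. Take $m=\lceil20/\eta\rceil$ and $r=0$.
3. $d$ is constant and $\delta\le1/(d+2)$. Take $m=d+1$ and $r=0$.

In cases 2 and 3, $\Lambda_0-\Lambda_1=O(1)$, so $D_0/D_1\to1$.

Write $x=(y,z)\in\mathbf R^{m-1}\times\mathbf R^{d-m+1}$. Let $u_1,\dots,u_m\in\mathbf R^{m-1}$ be the vertices of a centered regular simplex with edge $s$. For a unit vector $v$ in the second block, put $\theta_{j,v}=(u_j,rv)$ and $t=\langle v,z\rangle$. In case 3 the second block is absent, and we set $t=0$.

Let $\mu(y)$ and $\Delta(y)$ be the midpoint and the length of the interval $[\min_j\langle u_j,y\rangle,\max_j\langle u_j,y\rangle]$. Put $\xi_j=\langle u_j,y\rangle-\mu(y)$, so that $|\xi_j|\le\max_k\xi_k=\Delta/2$. The density of $P_{\theta_{j,v}}$ is
$$
p_{j,v}=h\,e^{L/2+\xi_j+rt},\qquad\text{where}\quad h(x)=\phi_d(x)\exp\big\{\mu(y)-(\|u_1\|^2+r^2+L)/2\big\}.
$$
Let $\psi_b(a)=\operatorname{sign}(a)(|a|-b)_+$ denote soft thresholding, and set $b=b(y)=(L-\Delta(y))_+/2$. Define $Q_{j,v}$ to have density
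$$
q_{j,v}=h\exp\{\psi_{L/2}(\xi_j)+\psi_b(rt)\}
$$
on $\mathbf R^d$, with its remaining mass at $\star$. The simplex uses as much of the likelihood ratio budget as it needs, and $b$ is what remains for the sphere.

**Lemma 8.** *We have $Q_{j,v}\in\mathcal R(P_{\theta_{j,v}},\epsilon)$, and $n\,\mathrm{KL}(Q_{1,v},Q_{j,v})=o(\ell)$ uniformly in $j,v$. In case 1, also $n\,\mathrm{KL}(Q_{1,v},Q_{1,v'})=o(d)$ uniformly in $v,v'$.*

*Proof.* **Realizability.** Since $|\psi_b(a)-a|=|a|\wedge b$,
$$
\big|\log(q_{j,v}/p_{j,v})+L/2\big|\le(\Delta\wedge L)/2+b=L/2.
$$
This gives (1).

**Three preliminary bounds.** The symmetries of the simplex and the orthogonal maps of $z$ preserve $h$ and $b$. So all the $Q_{j,v}$ put the same mass on $\star$. For any two of them, with densities $q$ and $q'$,
$$
\mathrm{KL}(Q,Q')\le\int(q-q')\log\frac q{q'}\le\int(q\vee q')\log^2\frac q{q'}. \tag{17}
$$

Next, suppose that $b=0$ or $rt\ge b$. Then $\psi_b(rt)=rt-b$, while $\psi_{L/2}(\xi_j)\le(\Delta-L)_+/2$. At such points,
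$$
q_{j,v}\le h\,e^{rt+(\Delta-L)/2}=e^{-L}\max_kp_{k,v}. \tag{18}
$$

Finally, let $X$ be Gaussian with standard deviation $\omega=(1-\eta)D_i$ and mean at most $\omega^2/2$. From $L=\sqrt{2\Lambda_i}\,D_i+D_i^2/2$, we get
$$
T:=\frac L\omega-\frac\omega2\ge(1+\eta)\sqrt{2\Lambda_i}+\eta D_i,\qquad\text{so}\qquad\frac{T^2}2\ge(1+2\eta)\Lambda_i+\eta^2L.
$$
Since $\omega\le L\le\epsilon(1+L)$, it follows that
$$
\mathbb E(X-L)_+^2\le\omega^2e^{-T^2/2}=O_\eta\big(\epsilon^2e^{-(1+2\eta)\Lambda_i}\big). \tag{19}
$$

**Changing the vertex.** We have $|\log(q_{1,v}/q_{j,v})|\le(\Delta-L)_+$, and $b=0$ wherever $\Delta>L$. By (17) and (18),
$$
\mathrm{KL}(Q_{1,v},Q_{j,v})\le e^{-L}\sum_k\int p_{k,v}\,(\Delta-L)_+^2.
$$
The variable $\Delta$ is the maximum of $\langle u_l-u_{l'},y\rangle$ over $l\ne l'$. Under $p_{k,v}$, each of these is Gaussian with variance $s^2$ and mean in $\{0,\pm s^2/2\}$. Apply (19) with $i=0$, and use $n\epsilon^2e^{-L}=\ell e^{\Lambda_0}$. This gives
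$$
n\,\mathrm{KL}(Q_{1,v},Q_{j,v})=O_\eta(m^3\ell e^{-2\eta\Lambda_0})=o(\ell).
$$

**Changing the direction.** Write $q_{1,v}=\tilde h\,e^{\beta_v}$, where $\beta_v=\psi_b(r\langle v,z\rangle)$. The function $\tilde h$ is invariant under orthogonal maps of $z$, and $\beta_v$ is odd in $z$. By (17),
$$
\mathrm{KL}(Q_{1,v},Q_{1,v'})\le4\int\tilde h\big(e^{|\beta_v|}\beta_v^2+e^{|\beta_{v'}|}\beta_{v'}^2\big)=16\int_{\{rt>b\}}q_{1,v}\,\beta_v^2.
$$
On $\{rt>b\}$, the bound (18) applies and $0<2\beta_v\le\Delta+2rt-L$. Hence
$$
\mathrm{KL}(Q_{1,v},Q_{1,v'})\le4e^{-L}\sum_k\int p_{k,v}\,(\Delta+2rt-L)_+^2.
$$
Under $p_{k,v}$, each $\langle u_l-u_{l'},y\rangle+2rt$ is Gaussian with variance $s^2+4r^2=(1-\eta)^2D_1^2$. Its mean is at most $s^2/2+2r^2$, which is half its variance. Applying (19) with $i=1$ gives
$$
n\,\mathrm{KL}(Q_{1,v},Q_{1,v'})=O_\eta\big(m^3(d+\ell)e^{-2\eta\Lambda_1}\big)=o(d).\qquad∎
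$$

### B.2 Proof of Theorem 1 lower bound

Let $\widehat\theta=(\widehat y,\widehat z)$ be any estimator, possibly randomized. Let $\mathbb P_j$ be the joint law of a uniform unit vector $v$ and the estimate computed from $n$ draws from $Q_{j,v}$. By Lemma 8,
$$
\mathrm{KL}(\mathbb P_1,\mathbb P_j)=o(\ell). \tag{20}
$$

**The sphere.** Let $B=\{\|\widehat z-rv\|^2<(1-\eta)r^2\}$, which is empty if $r=0$. In case 1, fix a unit vector $v'$. Let $\mathbb P'$ be the joint law when $v$ is uniform and the data are drawn from $Q_{1,v'}$, independently of $v$. Lemma 8 gives $\mathrm{KL}(\mathbb P_1,\mathbb P')=o(d)$.

On $B$, we have $\langle v,\widehat z\rangle>\sqrt\eta\,\|\widehat z\|$. Hence $\mathbb P'(B)\le e^{-\eta(d-m+1)/2}$, and (6) gives $\mathbb P_1(B)=o(1)$.

**The simplex.** The average squared distance from any point to $k$ distinct vertices is at least $\frac{s^2}2(1-\frac1k)$.

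In cases 1 and 2, it follows that fewer than $1/\eta\le m/20$ vertices satisfy $\|\widehat y-u_j\|^2<(1-\eta)s^2/2$. For some fixed $j$, this inequality therefore has $\mathbb P_1$-probability at most $1/20$. Put
$$
\rho^2=(1-\eta)\Big(\frac{s^2}2+r^2\Big)=(1+o(1))(1-\eta)^3\,\frac{D_0^2+D_1^2}4.
$$
Then the event $F=\{\|\widehat\theta-\theta_{j,v}\|\ge\rho\}$ satisfies $\mathbb P_1(F)\ge a:=0.9$.

In case 3, put $\rho^2=s^2d/(2d+2)$. Some vertex is always at distance at least $\rho$ from $\widehat\theta$. So for some fixed $j$, the event $F$ defined in the same way satisfies $\mathbb P_1(F)\ge a:=1/(d+1)$.

**Change of measure.** In every case, $\delta\le\delta_0$ for a constant $\delta_0<a$, namely $1/2$ or $1/(d+2)$. The ratio $\mathrm{kl}(a,\delta)/\log(1/\delta)$ is positive and continuous on $(0,\delta_0]$, and it tends to $a$ as $\delta\to0$. It is therefore bounded below by a constant $c>0$.

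If $\mathbb P_j(F)\le\delta$, then (6) would give $\mathrm{KL}(\mathbb P_1,\mathbb P_j)\ge c\ell$, contradicting (20). So $\mathbb P_j(F)>\delta$. Hence, for some $v$, the estimator has error at least $\rho$ with probability greater than $\delta$ under $Q_{j,v}$.

None of the $o(\cdot)$ terms depends on the estimator. Therefore
$$
\mathcal M_n\ge\rho\ge(1-o(1))(1-\eta)^{3/2}\rho_\star.
$$
Letting $\eta\to0$ completes the proof. ∎
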